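# Joint Data and Semantics Lossy Compression with a Verifier: The Second-Order Value of a Few Bits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In joint data and semantics lossy compression, the encoder sees the data but not the semantics, and this increases the dispersion. We study how much of the increase survives when a verifier who knows both may send the encoder one of $N$ symbols per block. We treat memoryless sources with bounded distortion measures and finite reconstruction alphabets, at nondegenerate points where the semantic constraint is active and the optimal test channel satisfies a linear independence condition. One bit from the verifier then saves order $\sqrt k$ bits at blocklength $k$. For $N\to\infty$ with $\log N=o(\sqrt k)$, we find the exact second-order asymptotics. For fixed $N$, we find them under a further condition, which covers posteriors with a density and binary test channels: the limit law is a Gaussian plus the minimum of $N$ Gaussians, and best-of-$N$ encoding is optimal. The converse rests on a positivity theorem that limits negative correlation between the good codewords of any codebook. In contrast, boundedly many bits computed from the semantics alone give no second-order gain when the joint law dominates a positive multiple of the product of its marginals.

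## I. Introduction

In joint data and semantics lossy compression (JDSLC), an encoder observes data $X^k$, and a decoder must reproduce both the data and their hidden semantics $S^k$. Yang, Shi, Shao and Yuan [1], [2] proved, for finite alphabets under regularity conditions, that the smallest codebook with excess distortion probability $\epsilon$ satisfies

$$\log M^\star=kR+\sqrt{k\tilde V}\,Q^{-1}(\epsilon)+O(\log k).\tag{1}$$

The dispersion $\tilde V$ exceeds the dispersion $V$ of the corresponding noiseless problem, because the encoder cannot tell whether a reconstruction meets the semantic constraint.

Often someone at the sending end can tell. The author of a message, for example, can inspect a few candidate reconstructions and pick one that preserves its meaning. Such a verifier returns only a few bits per block. We show that these bits are worth order $\sqrt k$ bits of code length, and we compute the constant.

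The extra dispersion splits as $\tilde V-V=V_0+V_1$. The first part is shared by independently generated reconstructions, and the second is private to each of them. With $N$ possible answers from the verifier, the Gaussian variable behind (1) is replaced by

$$\Theta_N=\sqrt{V+V_0}\;G_0+\sqrt{V_1}\,\min_{1\le j\le N}G_j,\tag{2}$$

where $G_0,\dots,G_N$ are independent standard Gaussians.

Independent candidates achieve (2). The difficulty lies in the converse. A code could try to offer negatively correlated candidates, so that one succeeds whenever another fails, and a union bound cannot exclude this. We exclude it through a property shared by all codebooks.

### A. Related Works and Discussions

The first-order JDSLC problem is due to Liu, Zhang and Poor [3]. Kostina and Verdú [4] found the dispersion when only the hidden source is reproduced, and [1], [2] added the data constraint. Later work treats quadratic distortion [5], decoder side information [6] and noisy channels [7]. In these papers the encoder learns nothing about the hidden source beyond its observation. Our hint link makes the system a cascade in the sense of [8], operated at zero link rate.

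The closest earlier work is in channel coding. Noorzad, Effros and Langberg [9] showed that a cooperation facilitator can raise the sum capacity of a multiple access channel with infinite slope. Kosut, Effros and Langberg [10] showed that one bit of cooperation gains order $\sqrt n$ message bits, and their achievability bound involves a Gaussian plus a maximum of Gaussians. The form of (2) and the idea of selecting among independent candidates are therefore theirs. The results of [10] are achievability bounds, whereas our main contribution is the matching converses for JDSLC.

Theorem 1 builds on the change of measure in [1], [4]. The proof of Theorem 2 adapts Ozarow's device of conditioning on a noisy copy of the source [11]. Its subject is close to multiple descriptions with no excess marginal rate [12], and for the quadratic Gaussian source an averaged analogue follows from [11]. We need a statement that holds with high probability for all pairs of codewords at once. It resembles Talagrand's positivity principle for spin glasses [13], and the argument for Theorem 5 resembles disorder chaos [14], but we use neither result.

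### B. Contributions and Organization

Under the assumptions of Sections II and IV, our contributions are as follows.

- We prove two nonasymptotic converse bounds, one of which is the positivity theorem (Theorems 1 and 2).
- For fixed $N$, we show that (2) is achievable. We show that it is optimal under linear independence and a chord condition (Theorem 3).
- For $N\to\infty$ with $\log N=o(\sqrt k)$, we find the exact second-order asymptotics without the chord condition (Theorem 4).
- We show that a fixed number of bits computed from $S^k$ alone leaves the second-order term of (1) unchanged, provided $P_{SX}\ge\eta_0P_S\times P_X$ for some $\eta_0>0$ (Theorem 5).

The exact coefficient for fixed $N\ge2$ remains open when the conditions of Theorem 3 fail.

Section II defines the problem. Sections III and IV give the nonasymptotic and asymptotic results. Section V evaluates them for erased fair coin flips, and Section VI concludes.

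## II. Preliminaries

### A. JDSLC with a Verifier in the General and Block Settings

Let $(S,X)\sim P_{SX}$ take values in standard Borel spaces $\mathcal S\times\mathcal A$. The reconstruction alphabets $\hat{\mathcal S}$ and $\hat{\mathcal A}$ are finite. The distortion measures $\mathsf d_s(s,z)$ and $\mathsf d_x(x,y)$ are bounded and measurable. We write $w=(z,y)\in\mathcal W=\hat{\mathcal S}\times\hat{\mathcal A}$. Logarithms are natural, and $Q$ is the Gaussian tail function.

**Definition 1** (General). An $(M,N,d_s,d_x,\epsilon)$ code consists of a verifier $h:\mathcal S\times\mathcal A\to[N]$, an encoder $f:\mathcal A\times[N]\to[M]$ and a decoder $c:[M]\to\mathcal W$. The output $(Z,Y)=c(f(X,h(S,X)))$ must satisfy

$$\mathbb P[\mathsf d_s(S,Z)>d_s\ \text{ or }\ \mathsf d_x(X,Y)>d_x]\le\epsilon .$$

**Definition 2** (Block). A $(k,M,N,d_s,d_x,\epsilon)$ code is such a code for $k$ independent copies of $(S,X)$, with distortions averaged over the $k$ letters. The least possible $M$ is denoted by $M^\star(k,N,\epsilon)$.

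We call the value of $h$ the *hint*. The case $N=1$ is the problem of [1]. Randomization does not help, since one can fix its best realization. Giving the hint to the decoder as well changes $\log M^\star$ by at most $\log N$, so it affects none of our expansions.

A code determines a codebook $\mathcal C\subset\mathcal W^k$ with $|\mathcal C|\le M$, and *candidates* $\mathbf W_j=c(f(X^k,j))$, $j\in[N]$, that depend only on $X^k$. With the best verifier, the code succeeds exactly when some candidate meets both constraints.

### B. Tilted Information

Let $\bar{\mathsf d}_s(x,z)=\mathbb E[\mathsf d_s(S,z)\mid X=x]$ and

$$\Delta(x,w)=\big(\bar{\mathsf d}_s(x,z)-d_s,\ \mathsf d_x(x,y)-d_x\big).$$

The rate-distortion function is $R=\min\{I(X;W):\mathbb E\Delta(X,W)\le0\}$. Everything below also applies without a data constraint. In that case take $w=z$, delete the second coordinate of $\Delta$, and set $\lambda_x=0$.

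For a distribution $q$ on $\mathcal W$ and multipliers $\lambda=(\lambda_s,\lambda_x)\ge0$, put

$$\jmath(x)=-\log\sum_wq(w)e^{-\lambda\cdot\Delta(x,w)},\qquad \ell(x,w)=e^{\jmath(x)-\lambda\cdot\Delta(x,w)},\qquad p_x(w)=q(w)\ell(x,w).$$

Given $(S,X)$, draw $W^\star$ from $p_X$. Throughout, we assume that $q$ and $\lambda$ satisfy

$$\mathbb E\,\ell(X,w)\le1\quad\text{for all }w,\qquad\quad \mathbb E\,\Delta(X,W^\star)=0.\tag{3}$$

These are the usual optimality conditions when the constraints are tight [1, Property 1]. They give $R=\mathbb E\jmath(X)$, because every feasible $W$ has $I(X;W)\ge\mathbb E\log\ell(X,W)\ge\mathbb E\jmath(X)$, with equality for $W^\star$.

Let $\mathcal W^\star=\operatorname{supp}q$ and $\mathcal W_0=\{w:\mathbb E\ell(X,w)=1\}$, so that $\mathcal W^\star\subset\mathcal W_0$. The function $\ell$ is bounded above and away from zero. We call $\phi(x,w)$ *centered* if $\sum_wp_x(w)\phi(x,w)=0$ for all $x$.

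Split the semantic noise as

$$\lambda_s\big(\mathsf d_s(s,z)-\bar{\mathsf d}_s(x,z)\big)=\xi_0(s,x)+\xi_1(s,x,w),$$

where $\xi_0$ is the average of the left side over $w\sim p_x$. Define

$$V=\operatorname{Var}\jmath(X),\qquad V_0=\mathbb E\,\xi_0(S,X)^2,\qquad V_1=\mathbb E\,\xi_1(S,X,W^\star)^2 .$$

Both noise terms have zero mean given $(X,W^\star)$, and $\xi_1$ also has zero mean given $(S,X)$. The three terms are thus uncorrelated, and the dispersion in (1) is $\tilde V=V+V_0+V_1$. When $\lambda_s>0$, we have $V_1>0$ unless $\mathsf d_s(S,z)-\mathsf d_s(S,z')$ is a function of $X$ for all $z,z'$ used by $q$.

We also need

$$\Sigma_x(w,w')=\mathbb E[\xi_1(S,x,w)\xi_1(S,x,w')\mid X=x],\qquad \chi(x,w)=\mathbb E[\xi_0(S,x)\xi_1(S,x,w)\mid X=x].$$

Both are centered in each reconstruction argument.

For $\mathbf w\in\mathcal W^k$, write $\ell(x^k,\mathbf w)=\prod_i\ell(x_i,w_i)$ and

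$$J=\sum_i\jmath(X_i),\qquad\Xi_0=\sum_i\xi_0(S_i,X_i),\qquad\Xi_1(\mathbf w)=\sum_i\xi_1(S_i,X_i,w_i).$$

Since $\lambda\ge0$, every $\mathbf w$ that meets both distortion constraints satisfies

$$J+\Xi_0+\Xi_1(\mathbf w)\le\log\ell(X^k,\mathbf w).\tag{4}$$

## III. Nonasymptotic Converse Bounds

The first bound charges the hint at an adjustable price $1/\theta$. For $\theta>0$, let

$$\kappa_\theta(x,w)=\theta^{-1}\log\mathbb E\big[e^{-\theta\xi_1(S,x,w)}\mid X=x\big].$$

**Theorem 1** (Converse). *Let $\theta,\gamma>0$. Let $a:\mathcal A\to\mathbb R$ satisfy $\mathbb E[\ell(X,w)e^{\kappa_\theta(X,w)-a(X)}]\le1$ for all $w$. Every $(k,M,N,d_s,d_x,\epsilon)$ code satisfies*

$$\epsilon\ge\mathbb P\Big[J+\Xi_0-\sum_ia(X_i)\ge\log M+\gamma+\frac{\log N+\gamma}{\theta}\Big]-2e^{-\gamma}.\tag{5}$$

*Proof.* By Markov's inequality and a union bound, with probability at least $1-e^{-\gamma}$ every codeword satisfies

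$$\log\ell(X^k,\mathbf w)+\sum_i\big(\kappa_\theta(X_i,w_i)-a(X_i)\big)<\log M+\gamma .$$

The same argument given $X^k$ shows that, with probability at least $1-e^{-\gamma}$, every candidate satisfies

$$-\Xi_1(\mathbf W_j)<\sum_i\kappa_\theta(X_i,W_{ji})+(\log N+\gamma)/\theta .$$

If both statements hold and the code succeeds, then (4) excludes the event in (5). ∎

Taking $\theta=k^{-1/2}$ and $a=C\theta$ shows that $\log M^\star\ge kR-O(\sqrt k)$ for fixed $N$. The exact coefficient requires information about pairs of candidates.

For a measurable $g:\mathcal A^2\to[0,1]$, define

$$\psi_{x,x'}(w)=\frac{\ell(x',w)}{\ell(x,w)}-1,\qquad B_x(w,w')=\int g(x,x')\,\psi_{x,x'}(w)\,\psi_{x,x'}(w')\,P_X(dx').$$

Each $\psi_{x,x'}$ has zero mean under $p_x$. Thus $B_x$ measures the correlation of two reconstructions given the data, and its mean is zero for independent draws from $p_x$.

**Theorem 2** (Positivity). *For every $\beta>0$ there is $c>0$ with the following property. For all $k$, $M$ and $g$, and every codebook $\mathcal C$ with $|\mathcal C|\le M$, the probability that some $\mathbf w,\mathbf w'\in\mathcal C$ satisfy*

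$$\min\{\ell(X^k,\mathbf w),\ell(X^k,\mathbf w')\}\ge Me^{-ck}\qquad\text{and}\qquad\sum_iB_{X_i}(w_i,w_i')\le-\beta k\tag{6}$$

*is at most $3e^{-ck}$.*

*Proof.* Fix $\tau\in(0,1/2]$ and form a noisy copy $\tilde X^k$, independently over the coordinates. Given $X_i=x'$, draw $x\sim P_X$. With probability $\tau g(x,x')$ set $\tilde X_i=x$, and otherwise set $\tilde X_i=x'$.

The law of $\tilde X_i$ has a density $\rho\in[1-\tau,1+\tau]$ with respect to $P_X$. By Bayes' rule, for bounded $F$,

$$\mathbb E[F(X_i)\mid\tilde X_i=x]=F(x)+\frac{\tau}{\rho(x)}\int g(x,x')\big(F(x')-F(x)\big)P_X(dx').$$

Put $\tilde\ell(x,w)=\mathbb E[\ell(X_i,w)\mid\tilde X_i=x]$. Abbreviate $\tau'=\tau/\rho(x)$, $\psi=\psi_{x,\cdot}(w)$ and $\psi'=\psi_{x,\cdot}(w')$. Then

$$\frac{\mathbb E[\ell(X_i,w)\ell(X_i,w')\mid\tilde X_i=x]}{\tilde\ell(x,w)\tilde\ell(x,w')}=\frac{1+\tau'\int g\,(\psi+\psi'+\psi\psi')\,dP_X}{(1+\tau'\int g\psi\,dP_X)(1+\tau'\int g\psi'\,dP_X)}\le e^{\tau B_x(w,w')+C\tau^2}.\tag{7}$$

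Here $C$ depends only on the bounds on $\ell$, and we enlarge it so that $|B_x|\le C$. Choose

$$\tau=\min\{1/2,\ \beta/(8C)\},\qquad c=\min\{2\tau^2,\ \tau\beta/16\}.$$

Let $\mathcal N$ be the set of pairs of codewords with $\sum_iB_{\tilde X_i}(w_i,w_i')\le-\beta k/2$. It depends only on $\tilde X^k$. Define

$$H=\sum_{(\mathbf w,\mathbf w')\in\mathcal N}\ell(X^k,\mathbf w)\ell(X^k,\mathbf w'),\qquad\tilde H=\sum_{\mathbf w\in\mathcal C}\prod_i\tilde\ell(\tilde X_i,w_i).$$

The $X_i$ are independent given $\tilde X^k$, so (7) gives $\mathbb E[H\mid\tilde X^k]\le\tilde H^2e^{-3\tau\beta k/8}$. By (3), $\mathbb E\tilde H\le M$. Two applications of Markov's inequality yield

$$\mathbb P[H\ge M^2e^{-2ck}]\le\mathbb P[\tilde H>Me^{ck}]+e^{4ck-3\tau\beta k/8}\le2e^{-ck}.$$

By Hoeffding's inequality, $X^k$ and $\tilde X^k$ differ in at most $2\tau k$ places, except with probability $e^{-2\tau^2k}$. When they do, any pair satisfying (6) lies in $\mathcal N$, because $4C\tau\le\beta/2$. Such a pair forces $H\ge M^2e^{-2ck}$. ∎

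## IV. Asymptotic Analysis

Fix $0<\epsilon<1$. In addition to the setting of Section II, we use the following assumptions.

**(i)** (Active Semantic Constraint): $\lambda_s>0$ and $V_1>0$.

**(ii)** (Nondegenerate Distortions): The matrix $\Gamma=\mathbb E[\operatorname{Cov}(\Delta(X,W^\star)\mid X)]$ is nonsingular.

**(iii)** (Linear Independence): The functions $\ell(\cdot,w)$, $w\in\mathcal W_0$, are linearly independent in $L^2(P_X)$.

**(iv)** (Chord Condition): Let $\mathcal P$ be the support of the law of the random vector $p_X$. For almost every $x$, the restriction of $\Sigma_x$ to $\mathcal W^\star$ lies in the closed convex cone generated by the matrices

$$(p/p_x-1)(p/p_x-1)^{\mathsf T},\qquad p\in\mathcal P,$$

where the division is entrywise.

Only the converse for fixed $N\ge2$ uses (iv). To describe its scope, fix a letter $y_0$ and let $u_x=(\mathsf d_x(x,y)-\mathsf d_x(x,y_0))_y$.

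**Proposition 1.** *Under (i) and (ii), each of the following implies (iv).*

*(a) $\mathcal S$ is finite, and the posterior $\pi_X=P_{S|X}(\cdot\mid X)$ has a conditional density on the probability simplex given $u_X$.*

*(b) $|\mathcal W^\star|=2$.*

*(c) $\mathcal A$ is finite and $\hat{\mathcal S}=\{0,1\}$, and for each $x$ there is $x'$ of positive probability with $u_{x'}=u_x$ and a different value of $\bar{\mathsf d}_s(\cdot,1)-\bar{\mathsf d}_s(\cdot,0)$.*

*Proof.* (a) We have $p_x=\Phi(\pi_x,u_x)$, where

$$\Phi(\pi,u)(w)\propto q(w)\exp\Big(-\lambda_s\sum_s\pi(s)\mathsf d_s(s,z)-\lambda_xu(y)\Big).$$

Let $\Omega$ be the support of $(\pi_X,u_X)$, so that $\Phi(\Omega)\subset\mathcal P$. For almost every $x$, the point $\pi_x$ is a Lebesgue density point of the slice $\{\pi:(\pi,u_x)\in\Omega\}$. Hence, for each $s$, the slice contains points $\pi_n$ with $(\pi_n-\pi_x)/t_n\to\mathbf 1_s-\pi_x$ for some $t_n\downarrow0$. Differentiating $\Phi$ gives

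$$\big(\Phi(\pi_n,u_x)/p_x-1\big)/t_n\to-\xi_1(s,x,\cdot).$$

So the cone contains each $\xi_1(s,x,\cdot)\xi_1(s,x,\cdot)^{\mathsf T}$, and therefore their average $\Sigma_x$.

(b) The functions on $\mathcal W^\star$ with zero mean under $p_x$ form a line. If $p_X$ were almost surely constant, it would equal $q$. Then $\lambda\cdot\Delta(X,w)$ would not depend on $w\in\mathcal W^\star$, contradicting (i) and (ii). Hence some $p/p_x-1$ spans the line.

(c) The ratio $p_{x'}/p_x$ is a nonconstant function of $z$. So $p_{x'}/p_x-1$ spans the zero-mean functions of $z$, which include each $\xi_1(s,x,\cdot)$. ∎

Without a data constraint, (a) only asks that the posterior have a density. This holds, for example, for classes with affinely independent means in white Gaussian noise.

Define $L_N(\epsilon)$ by $\mathbb P[\Theta_N>L_N(\epsilon)]=\epsilon$, with $\Theta_N$ as in (2). Under (i) it is unique, and it decreases strictly to $-\infty$ as $N$ grows.

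**Theorem 3** (Second-Order Asymptotics, Fixed $N$). *Under (i) and (ii), for every fixed $N$,*

$$\log M^\star(k,N,\epsilon)\le kR+\sqrt k\,L_N(\epsilon)+o(\sqrt k).$$

*Under (i)–(iv),*

$$\log M^\star(k,N,\epsilon)=kR+\sqrt k\,L_N(\epsilon)+o(\sqrt k).\tag{8}$$

*For $N=1$, (8) does not require (iv).*

*Proof.* See Appendices B and C. ∎

In particular, under (i)–(iii), a one-bit hint saves at least $(L_1-L_2)\sqrt k-o(\sqrt k)$ nats. A hint whose size does not depend on $k$ suffices to bring the rate below $R$ for all large $k$.

**Theorem 4** (Second-Order Asymptotics, Growing $N$). *Assume (i) and (ii). Assume also either (iii) or that $\Sigma_x(w,w)$ does not depend on $w$. If $N=N_k\to\infty$ and $\log N=o(\sqrt k)$, then*

$$\log M^\star(k,N,\epsilon)=kR-\sqrt{2kV_1\log N}+\sqrt{k(V+V_0)}\,Q^{-1}(\epsilon)+o(\sqrt k).\tag{9}$$

*Proof.* See Appendices B and C. ∎

Thus $V_1$ leaves the dispersion and becomes the coefficient of a gain. In the scheme that attains (8) and (9), the verifier needs only $S^k$ and the candidates. The next theorem shows that $S^k$ alone is not enough.

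**Theorem 5** (Hints from the Semantics Alone). *Assume (i)–(iii) and $P_{SX}\ge\eta_0P_S\times P_X$ for some $\eta_0>0$. Fix $N$ and require the hint to be a function of $S^k$. Then the least codebook size $M_S^\star$ satisfies*

$$\log M_S^\star(k,N,\epsilon)=kR+\sqrt{k\tilde V}\,Q^{-1}(\epsilon)+o(\sqrt k).$$

*Proof.* See Appendix D. ∎

## V. Case Study: Erased Fair Coin Flips

Let $S$ be a fair bit, let $X\in\{0,1,e\}$ be $S$ erased with probability $0<\delta<1/3$, and use Hamming distortions. We consider the interiors of the regions $\mathcal D_3$ and $\mathcal D_4$ of [1, Theorem 4], where the semantic constraint is active.

In both regions, the test channel chooses $z$ uniformly when $x=e$. Hence $\xi_0=0$ and $\Sigma_x(w,w)=\frac14\lambda_s^2\,\mathbf 1\{x=e\}$, which gives

$$V_0=0,\qquad V_1=\delta\lambda_s^2/4.$$

All of the extra dispersion is private.

### A. Only the Semantic Constraint Is Active

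Let $\delta/2<d_s<1/2$ and $d_x>d_s+\delta/2$. Without the data constraint, (3) holds with uniform $q$ and

$$\lambda_s=\log\frac{1-d_s-\delta/2}{d_s-\delta/2},\qquad V=\delta(1-\delta)\log^2\cosh(\lambda_s/2).$$

Assumptions (i)–(iii) are immediate, and (iv) follows from Proposition 1(b).

The data constraint costs nothing. Setting $y=z$ gives $\mathsf d_x(x,z)=\bar{\mathsf d}_s(x,z)+\frac12\mathbf 1\{x=e\}$, so the candidates of Appendix B have data distortion $d_s+\delta/2+o(1)$ with probability tending to one. Hence (8) and (9) both hold.

### B. Both Constraints Are Active

Let $\delta/2<d_s<3\delta/2$ and $2d_s-\delta<d_x<d_s+\delta/2$. By [1], $q$ is supported on $(0,0),(1,1),(0,e),(1,e)$, and

$$\lambda_s=\log\frac{d_x-d_s+\delta/2}{d_s-\delta/2},\qquad V=\delta(1-\delta)\log^2\Big(\frac{2\delta\,e^{-\lambda_s/2}}{1-\delta}\Big).$$

At $x=0$, the pair $(\bar{\mathsf d}_s,\mathsf d_x)$ takes the values $(0,0)$, $(0,1)$ and $(1,1)$, so (ii) holds. Since $\Sigma_x(w,w)$ does not depend on $w$, Theorem 4 gives

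$$\log M^\star=kR-\lambda_s\sqrt{\tfrac12\delta k\log N}+\sqrt{kV}\,Q^{-1}(\epsilon)+o(\sqrt k).$$

Assumption (iii) fails here, so for fixed $N\ge2$ Theorem 3 gives only its upper bound.

### C. Numerical Results

Take $\delta=0.2$, $d_s=0.176$ and $\epsilon=0.1$ in Subsection A. Then $V\approx0.0456$ and $V_1\approx0.2540$.

| Hint bits | $N$ | $L_N(0.1)$ in nats |
|---|---|---|
| 0 | 1 | 0.70 |
| 1 | 2 | 0.31 |
| 2 | 4 | 0.00 |

One bit removes more than half of the second-order penalty, and two bits remove almost all of it.

## VI. Conclusion

The penalty for hidden semantics is sensitive to a few bits of verification. Under the stated conditions, we determined their exact second-order value and showed that independent candidates attain it. For a fixed hint size, we do not know whether (8) follows from (i)–(iii) alone. A proof would follow from extending Theorem 2 from the chords $\psi_{x,x'}$ to all centered functions.

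## Appendix A: Auxiliary Results

**Lemma 1** (Uniform CLT). *Let $U_1,\dots,U_k$ be independent zero-mean vectors in $\mathbb R^n$ with $\|U_i\|\le C$ and average covariance $K_k$. Let $K$ be positive semidefinite, and let $F$ be 1-Lipschitz with $|F|\le1$. Then*

$$\Big|\mathbb EF\Big(k^{-1/2}\sum_iU_i\Big)-\mathbb EF\big(\mathcal N(0,K)\big)\Big|\le\omega_k+\sqrt{n\|K_k-K\|},$$

*where $\omega_k\to0$ depends only on $C$ and $n$. Moreover, for each $\eta>0$, the probability $\mathbb P[\|\sum_iU_i\|\le\eta\sqrt k]$ is at least a constant $c(\eta,C,n)>0$ for all large $k$.*

*Proof.* Suppose that the first claim fails for $K=K_k$ along some sequence of arrays. Pass to a subsequence on which $K_k$ converges. The Lindeberg theorem then gives a contradiction, since the bounded Lipschitz distance metrizes weak convergence. For general $K$, use $\|K_k^{1/2}-K^{1/2}\|^2\le\|K_k-K\|$ in the operator norm. The second claim follows because Gaussians with bounded covariance give uniformly positive mass to a fixed ball around their mean. ∎

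**Lemma 2** (Slepian [15]). *Let $U,U'$ be centered Gaussian vectors with $\mathbb EU_j^2=\mathbb EU_j'^2$ and $\mathbb EU_iU_j\ge\mathbb EU_i'U_j'$ for all $i,j$. Then $\mathbb P[\min_jU_j\le t]\le\mathbb P[\min_jU_j'\le t]$ for all $t$.*

The next lemma says that good codewords behave like draws from the test channel, even against test functions chosen using partial knowledge of the source.

**Lemma 3.** *Assume (iii), and fix $\eta,\beta>0$. Let $X^k\sim P_X^k$. Suppose that, given a random element $T$, the $X_i$ are independent with laws $\nu_i\ge\eta P_X$. Let $\phi_i(x,w)$ be centered functions determined by $T$, with $|\phi_i|\le1$. Then, for any codebook with $|\mathcal C|\le M$,*

$$\mathbb P\Big[\exists\,\mathbf w\in\mathcal C:\ \ell(X^k,\mathbf w)\ge Me^{-ck},\ \Big|\sum_i\phi_i(X_i,w_i)\Big|>\beta k\Big]\le5e^{-ck},$$

*where $c>0$ depends only on $\eta$, $\beta$ and the single-letter problem.*

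*Proof.* By (iii) and $\nu_i\ge\eta P_X$, the Gram matrix of $\{\ell(\cdot,w)\}_{w\in\mathcal W_0}$ in $L^2(\nu_i)$ has a uniformly bounded inverse. So the span of these functions contains a uniformly bounded $\alpha_i$ with

$$\int\ell(x,w)\big(\phi_i(x,w)-\alpha_i(x)\big)\nu_i(dx)=0\qquad(w\in\mathcal W_0).\tag{10}$$

Multiplying by $q(w)$ and summing gives $\int\alpha_i\,d\nu_i=0$. With $\tilde\phi_i=(\phi_i-\alpha_i)\mathbf 1\{w\in\mathcal W_0\}$, we have

$$\sum_i\phi_i=\sum_i\alpha_i+\sum_i\tilde\phi_i+\sum_{i:\,w_i\notin\mathcal W_0}(\phi_i-\alpha_i).$$

We bound the absolute value of each sum by $\beta k/3$. Below, $c_1>0$ is a small constant.

For the first sum, Hoeffding's inequality gives failure probability at most $2e^{-c_1k}$.

For the second, fix $T$ and $\mathbf w$. Under the probability measure proportional to $\ell(x^k,\mathbf w)\prod_i\nu_i(dx_i)$, its terms are independent and bounded, and they have zero mean by (10). Hence

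$$\mathbb E\Big[\ell(X^k,\mathbf w)\,\mathbf 1\Big\{\Big|\sum_i\tilde\phi_i\Big|>\beta k/3\Big\}\,\Big|\,T\Big]\le2e^{-c_1k}\,\mathbb E[\ell(X^k,\mathbf w)\mid T].$$

Averaging over $T$ and summing over $\mathcal C$ gives at most $2Me^{-c_1k}$.

The third sum can be large only if a fixed positive fraction of the letters of $\mathbf w$ lie outside $\mathcal W_0$. Such words have $\mathbb E\ell(X^k,\mathbf w)\le e^{-c_1k}$.

Markov's inequality in the last two cases, with $c=c_1/2$, completes the proof. ∎

## Appendix B: Proof of the Achievability Parts of Theorems 3 and 4

Put $b=\log N$, and let $r_k=0$ for fixed $N$ and $r_k=\sqrt{2kV_1b}$ for growing $N$. Fix $L\in\mathbb R$ and $\eta>0$, and take

$$M=\lfloor\exp(kR-r_k+L\sqrt k)\rfloor.$$

Here $R>0$, because $p_X$ is not constant (see the proof of Proposition 1(b)). Constants may depend on $L$ and $\eta$.

**Step 1: the law of a candidate.** For a large constant $C_0$ and all large $k$, the following event $\mathcal G$ has probability at least $1-\eta$:

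$$|J-kR|\le C_0\sqrt k,\qquad\Big\|\sum_i\mathbb E_{p_{X_i}}\Delta\Big\|\le C_0\sqrt k,\qquad\sum_i\operatorname{Cov}_{p_{X_i}}\Delta\succeq k\Gamma/2 .$$

We count its complement as an error. On $\mathcal G$, define a target $D=(D_s,D_x)$ by

$$\lambda_sD_s=J-\log M+(\lambda_s+2\lambda_x+1)\eta\sqrt k,\qquad D_x=-\eta\sqrt k .$$

Let $\Lambda(t)=\sum_i\log\sum_wp_{X_i}(w)e^{-t\cdot\Delta(X_i,w)}$. Its third derivatives are $O(k)$, so its Hessian is at least $k\Gamma/4$ on a fixed ball around zero. The convex function $\Lambda(t)+t\cdot D$ has gradient $O(\sqrt{k(1+b)})$ at zero. It therefore has a minimizer with

$$\|t\|=O\big(\sqrt{(1+b)/k}\big).$$

Let $P_t$ be the product law on $\mathcal W^k$ with factors proportional to $p_{X_i}(w)e^{-t\cdot\Delta(X_i,w)}$. Under $P_t$, the sum $\sum_i\Delta$ has mean $D$. By Lemma 1, the set

$$\mathcal T=\Big\{\mathbf w:\Big\|\sum_i\Delta(X_i,w_i)-D\Big\|_\infty\le\eta\sqrt k\Big\}$$

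has $P_t$-probability bounded away from zero. Let $\mu=P_t(\cdot\mid\mathcal T)$.

Every word in $\mathcal T$ meets the data constraint. With $C_1=2\lambda_s+2\lambda_x+1$, it also meets the semantic constraint if

$$J+\Xi_0+\Xi_1(\mathbf w)\le\log M-C_1\eta\sqrt k.\tag{11}$$

**Step 2: the codebook.** On $\mathcal T$ we have $\log\ell(X^k,\mathbf w)\le\log M-\eta\sqrt k$. Both $t\cdot\sum_i\Delta$ and $\Lambda(t)$ are $O(1+b)=o(\sqrt k)$. Hence, for large $k$,

$$\mu\le A\,q^k,\qquad A=Me^{-\eta\sqrt k/2}.$$

Draw $N$ groups of $\lfloor M/N\rfloor$ independent codewords from $q^k$. The encoder scans each group, accepts a word $\mathbf w$ with probability $\mu(\mathbf w)/(Aq^k(\mathbf w))$, and keeps the first accepted word.

Some group fails with probability at most $N\exp(-\lfloor M/N\rfloor/A)\to0$. Otherwise, given $(S^k,X^k)$ and averaged over the codebook, the candidates are independent with law $\mu$. It suffices to bound the error probability of this random code.

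**Step 3: fixed $N$.** Given $X^k$ and the candidates, the vector $k^{-1/2}(\Xi_0+\Xi_1(\mathbf W_j))_{j\le N}$ is a normalized sum of independent bounded zero-mean vectors. Its covariance entries are

$$\frac1k\sum_i\Big(\mathbb E[\xi_0^2\mid X_i]+\chi(X_i,W_{ji})+\chi(X_i,W_{j'i})+\Sigma_{X_i}(W_{ji},W_{j'i})\Big).\tag{12}$$

For independent draws from $P_t$, Chebyshev's inequality and $t\to0$ show that (12) tends in probability to $V_0+V_1\mathbf 1\{j=j'\}$. The same holds for draws from $\mu$, because $\mu/P_t$ is bounded.

By (11), Lemma 1 and the central limit theorem for $J$, the error probability is at most

$$\mathbb P[\Theta_N>L-C_1\eta]+\eta+o(1).$$

If $L>L_N(\epsilon)$ and $\eta$ is small, this is eventually below $\epsilon$.

**Step 4: growing $N$.** Put $r=r_k-2\eta\sqrt k$ and $\theta=r/(kV_1)=O(\sqrt{b/k})$. Fix $(S^k,X^k)$, and let subscripts $t$ denote moments under the factors of $P_t$. In probability over the source, on $\mathcal G$,

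$$\sum_i\mathbb E_t\xi_1=O_P(\sqrt b),\qquad\sum_i\operatorname{Cov}_t(\xi_1,\Delta)=O_P(\sqrt k),\qquad\sum_i\operatorname{Var}_t\xi_1=kV_1+O_P(\sqrt{kb}).$$

Indeed, given $X^k$, the first two sums have independent zero-mean terms, of sizes $O(\|t\|)$ and $O(1)$ respectively. The third differs by $O(k\|t\|)$ from an i.i.d. sum with mean $kV_1$.

Tilt $P_t$ by $e^{-\theta\Xi_1}$ to obtain a product law $P'$. Taylor expansion in $\theta$ gives

$$\log\mathbb E_te^{-\theta\Xi_1}=\frac{\theta r}2+O_P(\theta b),\qquad\mathbb E'\Xi_1=-r+O_P(b),\qquad\mathbb E'\sum_i\Delta=D+O_P(b).$$

Let $\mathcal E=\mathcal T\cap\{|\Xi_1+r|\le\eta\sqrt k\}$. Since $b=o(\sqrt k)$, Lemma 1 bounds $P'(\mathcal E)$ away from zero, except on an event of vanishing probability. Changing measure back,

$$\log\mu(\mathcal E)\ge\log P_t(\mathcal E)\ge-\theta\big(r/2+\eta\sqrt k\big)-o_P(\sqrt b)=-b+\eta\sqrt{2b/V_1}-o_P(\sqrt b).$$

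Thus $N\mu(\mathcal E)\to\infty$ in probability. Except with vanishing probability, some candidate lies in $\mathcal E$ and so has $\Xi_1\le-r_k+3\eta\sqrt k$. By (11), the error probability is at most

$$\mathbb P\big[J+\Xi_0>kR+(L-(C_1+4)\eta)\sqrt k\big]+\eta+o(1).$$

The i.i.d. sum $J+\Xi_0$ has mean $kR$ and variance $k(V+V_0)$. So the bound is eventually below $\epsilon$ if $L>\sqrt{V+V_0}\,Q^{-1}(\epsilon)$ and $\eta$ is small. This includes the case $V+V_0=0$. ∎

## Appendix C: Proof of the Converse Parts of Theorems 3 and 4

### A. Fixed $N$

Take $L<L_N(\epsilon)$ and any sequence of codes with $M=\lfloor\exp(kR+L\sqrt k)\rfloor$. Call a codeword *close* if $\ell(X^k,\mathbf w)\ge Me^{-k^{2/3}}$.

**Step 1: only close candidates matter.** By Chebyshev's inequality, with probability tending to one every candidate has

$$J+\Xi_0+\Xi_1(\mathbf W_j)\ge\log M-k^{2/3}.$$

By Markov's inequality, with probability tending to one every codeword has $\ell(X^k,\mathbf w)\le kM$. On these events, (4) shows that a successful candidate is close and satisfies

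$$k^{-1/2}\big(J-kR+\Xi_0+\Xi_1(\mathbf W_j)\big)\le L+k^{-1/2}\log k.\tag{13}$$

**Step 2: statistics of one close codeword.** For a bounded $F(x,w)$, apply Lemma 3 with trivial $T$ to a rescaling of $F-\sum_wp_x(w)F(x,w)$. Together with the law of large numbers, this gives

$$\max_{\mathbf w\text{ close}}\Big|\frac1k\sum_iF(X_i,w_i)-\mathbb EF(X,W^\star)\Big|\to0\quad\text{in probability},\tag{14}$$

where an empty maximum is zero. We use (14) for $\chi$, for $\Sigma_x(w,w)$ and for $\mathbf 1\{w\notin\mathcal W^\star\}$. The limits are $0$, $V_1$ and $0$.

**Step 3: statistics of two close codewords.** Fix $\beta>0$. Enumerate as $g_1,g_2,\dots$ all finite sums $\sum_lc_l\mathbf 1\{p_{x'}\in O_l\}$, with nonnegative rational $c_l$ and sets $O_l$ from a countable base of the simplex.

For each $x$, the matrices $\int g_n(x')\psi_{x,x'}\psi_{x,x'}^{\mathsf T}P_X(dx')$, restricted to $\mathcal W^\star$, are dense in the cone of (iv). To see this, shrink the $O_l$ to points of $\mathcal P$. For almost every $x$, let $n(x)$ be the first index whose matrix is entrywise within $\beta$ of $\Sigma_x$ on $\mathcal W^\star$. Set

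$$g(x,x')=g_{n(x)}(x')\,\mathbf 1\{n(x)\le n_0\}.$$

This function is bounded and measurable. For large $n_0$, its kernel $B$ satisfies

$$\mathbb E\max_{w,w'\in\mathcal W^\star}|B_X(w,w')-\Sigma_X(w,w')|\le2\beta .$$

Apply Theorem 2 to a rescaling of $g$. By (14), letters outside $\mathcal W^\star$ have vanishing frequency in close codewords. Hence, with probability tending to one, all close pairs satisfy

$$\frac1k\sum_i\Sigma_{X_i}(w_i,w_i')\ge-4\beta.\tag{15}$$

This step is not needed when $N=1$.

**Step 4: Gaussian comparison.** By Step 1, we may restrict attention to those $X^k$ for which some candidate is close. Replace every candidate that is not close by a close one.

By (14) and (15), with $\beta$ arbitrary, the matrix (12) has diagonal entries $V_0+V_1+o_P(1)$ and off-diagonal entries at least $V_0-o_P(1)$. By compactness, it is within $o_P(1)$ of a covariance matrix with diagonal $V_0+V_1$ and off-diagonal entries at least $V_0$.

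Choose $L'\in(L,L_N(\epsilon))$. Let $\varphi$ be a nonincreasing Lipschitz function that equals one on $(-\infty,(L+L')/2]$ and zero on $[L',\infty)$. Bound the indicator of (13) by $\varphi$ and apply Lemma 1 given $X^k$. Then use Lemma 2 to compare with the vector $(\sqrt{V_0}\,G_0+\sqrt{V_1}\,G_j)_j$. Averaging over $X^k$, with the central limit theorem for $J$, gives

$$\limsup_k\mathbb P[\text{success}]\le\mathbb E\varphi(\Theta_N)\le\mathbb P[\Theta_N\le L']<1-\epsilon .$$

Thus $M^\star(k,N,\epsilon)>M$ for all large $k$. ∎

### B. Growing $N$

There is a bounded function $\alpha$ with

$$\mathbb E\big[\ell(X,w)\big(\Sigma_X(w,w)-\alpha(X)\big)\big]=0\qquad(w\in\mathcal W_0).$$

Under (iii), solve the Gram system as in (10). Under the alternative hypothesis, take $\alpha(x)=\Sigma_x(w,w)$. Averaging over $q$ gives $\mathbb E\alpha(X)=V_1$.

Uniformly in $x$ and $w$, we have $\kappa_\theta(x,w)=\frac\theta2\Sigma_x(w,w)+O(\theta^2)$. So $\mathbb E[\ell\,e^{\kappa_\theta-\theta\alpha/2}]$ equals $1+O(\theta^2)$ for $w\in\mathcal W_0$, and it is below one for the other letters when $\theta$ is small. Theorem 1 therefore applies with $a=\theta\alpha/2+C\theta^2$.

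With $b=\log N$, take $\theta=\sqrt{2b/(kV_1)}$ and $\gamma=b^{1/4}$. Since $b\to\infty$ and $b=o(\sqrt k)$,

$$\sum_ia(X_i)+\gamma+\frac{b+\gamma}\theta=\frac{k\theta V_1}2+\frac b\theta+o_P(\sqrt k)=\sqrt{2kV_1b}+o_P(\sqrt k).$$

Suppose that $\log M\le kR-\sqrt{2kV_1b}+L\sqrt k$ with $L<\sqrt{V+V_0}\,Q^{-1}(\epsilon)$. By the central limit theorem for $J+\Xi_0$, the right side of (5) eventually exceeds $\epsilon$. Hence no such code exists for large $k$. ∎

## Appendix D: Proof of Theorem 5

Achievability is Theorem 3 with $N=1$.

For the converse, take $L<L'<L_1(\epsilon)=\sqrt{\tilde V}\,Q^{-1}(\epsilon)$. Define $M$, closeness and $\varphi$ as in Appendix C-A, whose Steps 1 and 2 still apply. Put

$$U=\frac{J-kR+\Xi_0}{\sqrt k},\qquad U_j=\frac{\Xi_1(\mathbf W_j)}{\sqrt k},\qquad\bar\varphi(u)=\mathbb E\varphi\big(u+\sqrt{V_1}\,G_1\big),$$

and

$$F_j(S^k,X^k)=\mathbf 1\{\mathbf W_j\text{ is close}\}\,\big(\varphi(U+U_j)-\bar\varphi(U)\big).$$

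Since the hint is a function of $S^k$, (13) gives

$$\mathbb P[\text{success}]\le\mathbb E\bar\varphi(U)+\sum_{j=1}^N\mathbb E\big|\mathbb E[F_j\mid S^k]\big|+o(1).$$

The first term tends to $\mathbb E\varphi(\Theta_1)<1-\epsilon$. It remains to show that $\mathbb E[F_j\mid S^k]\to0$ in $L^2$ for each $j$.

**Step 1: a second copy of the data.** Let the set $E$ contain each coordinate independently with probability $\eta$. Form $X'^k$ by redrawing $X_i$ from $P_{X|S=S_i}$ for $i\in E$. Then $X^k$ and $X'^k$ are conditionally i.i.d. given $(S^k,E,(X_i)_{i\notin E})$. By Jensen's inequality,

$$\mathbb E\big[\mathbb E[F_j\mid S^k]^2\big]\le\mathbb E\big[F_j(S^k,X^k)\,F_j(S^k,X'^k)\big].\tag{16}$$

Let $\mathbf W$ and $\mathbf W'$ be the $j$th candidates for the two copies.

In both factors of (16), delete the terms with $i\in E$ from the sums defining $U$ and $U_j$. Each deleted part has $L^2$ norm $O(\sqrt\eta)$, so the expectation changes by $O(\sqrt\eta)$. The two versions of $U$ now coincide and equal $v+\hat U_0$, where

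$$v=k^{-1/2}\sum_{i\notin E}(\jmath(X_i)-R),\qquad\hat U_0=k^{-1/2}\sum_{i\notin E}\xi_0(S_i,X_i).$$

Call the two versions of $U_j$ after deletion $\hat U$ and $\hat U'$.

**Step 2: the two candidates are uncorrelated.** Given $X^k$, the $X_i'$ are independent with laws at least $\eta\eta_0P_X$. Apply Lemma 3 to the source $X'^k$, with $T=X^k$ and with a rescaling of $\phi_i(x,w)=\Sigma_x(W_i,w)$. On the event that $\mathbf W'$ is close to $X'^k$,

$$\frac1k\sum_i\Sigma_{X_i'}(W_i,W_i')\to0\quad\text{in probability}.\tag{17}$$

**Step 3: conclusion.** Given $(X^k,X'^k,E)$, the $S_i$ with $i\notin E$ are independent with laws $P_{S|X=X_i}$. When both candidates are close, (14) and (17) show that $(\hat U_0,\hat U,\hat U')$ has conditional covariance

$$\operatorname{diag}(V_0,V_1,V_1)+O(\eta)+o_P(1).$$

The function

$$\big(\varphi(v+u_0+u)-\bar\varphi(v+u_0)\big)\big(\varphi(v+u_0+u')-\bar\varphi(v+u_0)\big)$$

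of $(u_0,u,u')$ is bounded and Lipschitz, uniformly in $v$. It has zero mean under the centered Gaussian law with covariance $\operatorname{diag}(V_0,V_1,V_1)$.

By Lemma 1, the right side of (16) is at most $C\sqrt\eta+o(1)$, with $C$ independent of $\eta$. The left side does not depend on $\eta$, so it tends to zero. ∎

## References

[1] H. Yang, Y. Shi, S. Shao, and X. Yuan, "Joint data and semantics lossy compression: Nonasymptotic converse bounds and second-order asymptotics," arXiv:2402.02501, 2024.

[2] H. Yang, Y. Shi, S. Shao, and X. Yuan, "Indirect lossy source coding with observed source reconstruction: Nonasymptotic bounds and second-order asymptotics," arXiv:2401.14962, 2024.

[3] J. Liu, W. Zhang, and H. V. Poor, "A rate-distortion framework for characterizing semantic information," in *Proc. IEEE ISIT*, 2021.

[4] V. Kostina and S. Verdú, "Nonasymptotic noisy lossy source coding," *IEEE Trans. Inf. Theory*, vol. 62, no. 11, 2016.

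[5] H. Yang and X. Yuan, "On the second-order achievabilities of indirect quadratic lossy source coding," arXiv:2410.08110, 2024.

[6] X. Li and C. T. Li, "New second-order achievability bounds for coding with side information via type deviation convergence," arXiv:2510.20241, 2025.

[7] S. Shao, C. Qi, J. Dai, W. Dai, and H. Xiong, "On the nonasymptotic bounds of joint source-channel coding with hierarchical sources," arXiv:2603.15249, 2026.

[8] P. Cuff, H.-I. Su, and A. El Gamal, "Cascade multiterminal source coding," in *Proc. IEEE ISIT*, 2009.

[9] P. Noorzad, M. Effros, and M. Langberg, "The unbounded benefit of encoder cooperation for the $k$-user MAC," *IEEE Trans. Inf. Theory*, vol. 64, no. 5, 2018.

[10] O. Kosut, M. Effros, and M. Langberg, "Every bit counts: Second-order analysis of cooperation in the multiple-access channel," arXiv:2102.01247, 2021.

[11] L. Ozarow, "On a source-coding problem with two channels and three receivers," *Bell Syst. Tech. J.*, vol. 59, no. 10, 1980.

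[12] Z. Zhang and T. Berger, "Multiple description source coding with no excess marginal rate," *IEEE Trans. Inf. Theory*, vol. 41, no. 2, 1995.

[13] M. Talagrand, *Mean Field Models for Spin Glasses, Vol. II*. Springer, 2011.

[14] S. Chatterjee, *Superconcentration and Related Topics*. Springer, 2014.

[15] D. Slepian, "The one-sided barrier problem for Gaussian noise," *Bell Syst. Tech. J.*, vol. 41, no. 2, 1962.
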